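\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Calculating multipliers for equilibrium constraints:\\ the limiting normal cone is the exact threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which optimality conditions for problems with equilibrium constraints have multipliers that can be calculated at a known minimizer. We consider $k$ complementarity constraints over an arbitrary closed convex cone, and any closed cone of multipliers that is at least as sharp as C-stationarity. If it contains all multipliers allowed by the limiting normal cone, then an $\eps$-approximate multiplier is found from $O(k^2\eps^{-4})$ subgradients of the objective. If it omits even one of them, then for some fixed $\eps$ every randomized algorithm needs $2^{ck^{1/3}}$ subgradients, and the problem is PPAD-hard for explicit linear data. This characterizes the limiting normal cone without calculus axioms and without unproved complexity assumptions. Strictly sharper necessary conditions exist for every cone that is not a subspace, so the second alternative is not vacuous. For scalar complementarity constraints we classify all closed multiplier cones: the tractable ones are those containing the limiting multipliers of the constraint restricted to a convex set.
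\end{abstract}

\section{Introduction and Preliminaries}

A necessary optimality condition asserts that a multiplier exists, and its use as a certificate depends on finding that multiplier. For problems with equilibrium constraints the standard condition is M-stationarity, whose multipliers come from the limiting normal cone \cite{Out99,Mor06,DSY14}. It lies between C-stationarity and strong stationarity, and the latter may fail at a minimizer \cite{SS00}. Much work has gone into sharper constructions. Ginchev and Mordukhovich \cite{GM11} restricted the directions along which limits of normals are taken. Gfrerer introduced strong and linearized M-stationarity \cite{G14,G19}, and Benko and Gfrerer introduced $\Q_M$-stationarity \cite{BG17}. For scalar complementarity constraints, Harder \cite{Har21} used the Poincar\'e--Miranda theorem to show that a whole ray can be deleted from the cone of M-multipliers. Generalized differentials with respect to a convex set were developed in \cite{MLYY21,MWY22,TQY23}.

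Our starting point is the work of Thinh, Qin and Yao \cite{TQY23} on the problem
\begin{equation}\label{mpec}
\min\ f(x)\quad\text{such that}\quad 0\in G(x),\ x\in\C, \tag{MPEC}
\end{equation}
where $G$ is a set-valued mapping and $\C$ is closed and convex. Optimality conditions for \eqref{mpec} usually read
\begin{equation}\label{implicit}
0\in\partial f(\bar x)+\tilde D^*G(\bar x,0)(y^*)+N(\bar x,\C)
\end{equation}
with some coderivative $\tilde D^*$. Those authors point out that \eqref{implicit} leaves $y^*$ unknown, and they use differentials with respect to a set to look for conditions that are both sharper and explicit. The condition in Section~5 of their preprint takes $y^*=0$. Example~\ref{ex-zero} shows that this is not possible in general, so the multiplier has to be calculated. This raises the following question: \emph{for which generalized differentials can the multiplier in \eqref{implicit} be calculated efficiently once $\bar x$ is known?}

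We answer it for complementarity constraints over every closed convex cone. \emph{Among the conditions at least as sharp as C-stationarity, multipliers can be calculated with polynomial effort if and only if every M-multiplier is allowed} (Theorem~\ref{main}). Thus the limiting normal cone can be made smaller, but no smaller closed cone has multipliers that can be found efficiently.

The classical minimality property of the limiting normal cone \cite[Proposition~2.45]{Mor06} concerns robust constructions, and so it does not apply to cones such as Harder's. Complexity results such as \cite{FGHS23,WTP26} concern the search for a stationary \emph{point}, whereas here a global minimizer is given. Closest to our positive result is the finite pivoting procedure of \cite{G14} for scalar constraints. We know of no earlier characterization of a normal cone by the cost of finding its multipliers. The paper has the following contents.
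\begin{itemize}
\item Section~\ref{s2} defines multiplier rules and constructs, for every convex cone that is not a subspace, a necessary condition strictly sharper than M-stationarity.
\item Section~\ref{s3} calculates multipliers in the limiting normal cone.
\item Section~\ref{s4}, the core of the paper, shows that one missing limiting normal makes the calculation as hard as finding a Brouwer fixed point.
\item Section~\ref{s5} derives the characterization, classifies all rules for scalar constraints, and returns to \eqref{mpec}.
\end{itemize}

All spaces are Euclidean, and $\B$ is the closed unit ball. Cones contain the origin and need not be convex. For a closed set $\Omega$, we write $\Pi(x,\Omega)$ for the set of points of $\Omega$ nearest to $x$, and $\Pi_\Omega(x)$ for this point when $\Omega$ is convex. The \emph{dual cone} is $\Omega^+:=\{z\mid\ip zd\ge0\ \forall d\in\Omega\}$. The \emph{tangent cone} $T(x,\Omega)$ consists of the limits of sequences $v_l$ with $x+t_lv_l\in\Omega$ for some $t_l\downarrow0$; it is empty if $x\notin\Omega$. The \emph{proximal}, \emph{Fr\'echet} and \emph{limiting normal cones} at $x\in\Omega$ are
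\begin{gather*}
N^p(x,\Omega):=\cone\{v\mid x\in\Pi(x+v,\Omega)\},\qquad \hat N(x,\Omega):=-T(x,\Omega)^+,\\
N(x,\Omega):=\Limsup_{u\xrightarrow{\Omega}x}\hat N(u,\Omega)=\Limsup_{u\xrightarrow{\Omega}x}N^p(u,\Omega);
\end{gather*}
see \cite{Mor06,RW98}. The \emph{limiting coderivative} is $D^*G(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N((x,y),\gph G)\}$. If $\Omega$ is a closed cone, its normal cones are constant along open rays. Hence
\begin{equation}\label{M}
\M(\Omega):=-N(0,\Omega)=-\cl\bigcup_{d\in\Omega}N^p(d,\Omega)=-\cl\bigcup_{d\in\Omega}\hat N(d,\Omega).
\end{equation}

For a closed convex cone $K\subset\R^n$, the \emph{complementarity set} is
\[
\Omega_K:=\{(a,b)\mid a\in K,\ b\in K^+,\ \ip ab=0\}=\{(a,b)\mid 0\in b+N(a,K)\}.
\]
The elements of $\M(\Omega_K)$ are the \emph{M-multipliers}. They are the pairs $(\mu,\nu)$ such that $-\mu\in D^*N(\cdot,K)(0,0)(-\nu)$.

\begin{remark}\label{rem-Q}
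The mapping $N(\cdot,K)$ is maximal monotone, so \cite[Theorem~2.1]{PR98} gives
\[
\M(\Omega_K)\subset\Q:=\{(\mu,\nu)\in\R^n\times\R^n\mid\ip\mu\nu\ge0\}.
\]
The inequality defining $\Q$ is that of C-stationarity. For $K=\R^n_+$ it is even weaker than the usual requirement that $\mu_i\nu_i\ge0$ for each $i$.
\end{remark}

\section{Multiplier Rules and Normal Cones with respect to a Set}\label{s2}

Fix a closed cone $\Omega$ in $E:=\R^s$. We write elements of $E^k$ in blocks $z=(z_1,\dots,z_k)$ and put $\|z\|_{\max}:=\max_i\|z_i\|$. For a nonempty compact convex set $P\subset\B^k$, consider the problem
\begin{equation}\label{model}
\min\ \varphi(d):=\max_{z\in P}\ip zd\quad\text{such that}\quad d_i\in\Omega,\ i=1,\dots,k.
\end{equation}
Here $P=\partial\varphi(0)$ is the set of candidate multipliers at the origin. Problem \eqref{model} is what remains of \eqref{mpec} after linearization at a minimizer; see the proof of Theorem~\ref{thm-mpec}. An important case is that of a polytope given by rational data,
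\begin{equation}\label{lift}
P=\{z\mid\exists t:\ Az+Bt\le b\}.
\end{equation}
By linear programming duality, \eqref{model} then amounts to minimizing $\ip bx$ subject to $x\ge0$, $B^{\top}x=0$ and $A^{\top}x\in\Omega^k$. This is \eqref{mpec} with linear data.

\begin{definition}\label{def-rule}
(i) The set $P$ is \emph{admissible} if the origin solves \eqref{model}, that is, if $\varphi\ge0$ on $\Omega^k$.

(ii) A \emph{rule} is a closed cone $\Sigma\subset E$. It is \emph{valid} for $\Omega$ if $P\cap\Sigma^k\ne\emptyset$ for every $k$ and every admissible $P$.

(iii) An \emph{$\eps$-multiplier} is a point of $E^k$ within distance $\eps$ of both $P$ and $\Sigma^k$ in the norm $\|\cdot\|_{\max}$.
\end{definition}

An \emph{oracle} for $P$ receives $d\in E^k$ and returns a subgradient of $\varphi$ at $d$, that is, a maximizer of $\ip\cdot d$ over $P$. An algorithm \emph{finds $\eps$-multipliers} if it returns one with probability at least $2/3$ for every admissible $P$ and every oracle for $P$.

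\begin{definition}\label{def-hard}
(i) The rule $\Sigma$ is \emph{tractable} for $\Omega$ if some algorithm finds $\eps$-multipliers with a number of oracle calls polynomial in $k$ and $1/\eps$.

(ii) The rule $\Sigma$ is \emph{hard} for $\Omega$ if there are $\eps,c>0$ such that both of the following hold.
\begin{itemize}
\item[(a)] For all large $k$, every algorithm that finds $\eps$-multipliers makes at least $2^{ck^{1/3}}$ oracle calls in the worst case.
\item[(b)] Finding an $\eps$-multiplier for an admissible polytope given by \eqref{lift} is PPAD-hard.
\end{itemize}
\end{definition}

\begin{remark}
By (a), a hard rule is not tractable. PPAD is the class of search problems for which the computation of Nash equilibria is complete \cite{DGP09}. A rule that is not valid is hard for a trivial reason: some admissible sets have no multipliers. The notion is of interest for valid rules.
\end{remark}

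We now construct valid rules that are smaller than $\M(\Omega_K)$. Put $\C_0:=\R^n\times\{0\}$ and
\begin{equation}\label{SigmaK}
\Sigma_K:=-\Limsup_{d\xrightarrow{\Omega_K\cap\C_0}0}\hat N(d,\Omega_K).
\end{equation}
As in \cite{TQY23}, the base points are confined to a convex reference set. As in \cite{GM11}, the normals are those of the whole set $\Omega_K$.

\begin{theorem}\label{thm-valid}
Let $K\subset\R^n$ be a closed convex cone. Then the following assertions hold.

{\rm(i)} $\Sigma_K=\cl\bigcup_{a\in K}(K^+\cap a^\perp)\times T(a,K)$.

{\rm(ii)} $\Sigma_K\subset\M(\Omega_K)$, and the inclusion is strict unless $K$ is a subspace.

{\rm(iii)} $\Sigma_K$ is valid for $\Omega_K$.
\end{theorem}

\begin{proof}
(i) It suffices to show, for $a\in K$, that
\begin{equation}\label{frechet}
-\hat N((a,0),\Omega_K)=(K^+\cap a^\perp)\times T(a,K).
\end{equation}
The set $\Omega_K$ contains $K\times\{0\}$ and $\{a\}\times(K^+\cap a^\perp)$. Since $(K^+\cap a^\perp)^+=T(a,K)$, this gives the inclusion ``$\subset$''. Conversely, let $\mu\in K^+\cap a^\perp$ and $\nu=v-ta$ with $v\in K$ and $t\ge0$. For $(a',b')\in\Omega_K$ we have
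\[
\ip\mu{a'-a}+\ip\nu{b'}\ge-t\ip{a}{b'}=-t\ip{a-a'}{b'}\ge-t\|a-a'\|\,\|b'\|.
\]
Hence $-(\mu,\nu)\in\hat N((a,0),\Omega_K)$. Such vectors $\nu$ are dense in $T(a,K)$, so \eqref{frechet} follows.

(ii) The inclusion follows from \eqref{SigmaK}. If $K$ is not a subspace, take $b\in K^+$ with $-b\notin K^+$. Formula \eqref{frechet}, with the roles of $K$ and $K^+$ exchanged, gives $(-b,0)\in-\hat N((0,b),\Omega_K)\subset\M(\Omega_K)$. On the other hand, $\Sigma_K\subset K^+\times\R^n$.

(iii) Let $P$ be admissible, and define
\begin{equation}\label{psi}
\psi(d):=\max_{z\in P}\big\{\ip zd-\tfrac12\|z\|^2\big\}\ge\varphi(d)-\tfrac k2 .
\end{equation}
The maximum is attained at $\Pi_P(d)$. Put $\mathcal K:=(K\times K^+)^k$ and fix $\tau>0$. For $d=((a_i,b_i))_i\in\mathcal K$, set
\[
F(d):=\Pi_P(d)+((0,a_i))_i+\tau d,\qquad \rho:=\dist(d,\Omega_K^k).
\]
Let $a_i':=\Pi_K(a_i-b_i)$ and $b_i':=a_i'-a_i+b_i$. Then $(a_i',b_i')\in\Omega_K$ and
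\[
\|a_i-a_i'\|^2=\|b_i-b_i'\|^2=\ip{a_i-a_i'}{b_i-b_i'}\le\ip{a_i}{b_i}.
\]
Thus $\sum_i\ip{a_i}{b_i}\ge\rho^2/2$. Since $\varphi$ is $\sqrt k$-Lipschitz and nonnegative on $\Omega_K^k$, we also have $\ip{\Pi_P(d)}d\ge\psi(d)\ge-\sqrt k\rho-k/2$. Consequently,
\begin{equation}\label{coercive}
\ip{F(d)}d\ge\tau\|d\|^2+\tfrac12\rho^2-\sqrt k\rho-\tfrac k2\ge\tau\|d\|^2-k .
\end{equation}
Let $X:=\{d\in\mathcal K\mid\|d\|\le2\sqrt{k/\tau}\}$. By Brouwer's theorem there is $d\in X$ with $d=\Pi_X(d-F(d))$, that is, $\ip{F(d)}{d'-d}\ge0$ for all $d'\in X$. Taking $d'=0$ and using \eqref{coercive}, we get $\|d\|\le\sqrt{k/\tau}$. The norm constraint is therefore inactive, so $F(d)\in\mathcal K^+$ and $\ip{F(d)}d=0$. Hence $F(d)_i=(\mu_i,v_i)$ with $\mu_i\in K^+\cap a_i^\perp$ and $v_i\in K$. By (i),
\[
\Pi_P(d)+\tau d=((\mu_i,v_i-a_i))_i\in\Sigma_K^k,\qquad\text{and}\qquad\|\tau d\|\le\sqrt{k\tau}.
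\]
Letting $\tau\downarrow0$ and using the compactness of $P$, we obtain a point of $P\cap\Sigma_K^k$.
\end{proof}

\begin{example}
For $K=\R_+$ we have $\M(\Omega_K)=\R^2_+\cup\{\mu\nu=0\}$ and $\Sigma_K=\R^2_+\cup\{\mu=0\}$. In this case Theorem~\ref{thm-valid} is due to Harder \cite{Har21}. Now let $K$ be the cone of positive semidefinite matrices. Then $K^+\cap a^\perp$ consists of the matrices $\mu\succeq0$ with range in $\ker a$, and $T(a,K)$ consists of the symmetric matrices that are positive semidefinite on $\ker a$. Therefore
\[
\Sigma_K=\{(\mu,\nu)\mid\mu\succeq0,\ \mu\nu\mu\succeq0\}.
\]
\end{example}

\section{Calculating Multipliers in the Limiting Normal Cone}\label{s3}

The positive result holds for all closed cones. Its proof applies the standard descent estimate for projected gradient steps (see, e.g., \cite{ABS13}) to the Moreau envelope \eqref{psi} of $\varphi$.

\begin{theorem}\label{thm-alg}
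Let $\Omega'\subset\Omega$ be closed cones, and let $\Sigma\supset\M(\Omega')$ be a rule. Then the following assertions hold for $\eps\in(0,1)$.

{\rm(i)} A deterministic algorithm finds $\eps$-multipliers with $O(k^2\eps^{-4})$ oracle calls. In particular, $\Sigma$ is valid and tractable for $\Omega$.

{\rm(ii)} If $\Omega'$ is a finite union of rational polyhedral cones and $P$ is given by \eqref{lift}, then an $\eps$-multiplier is found in time polynomial in the input size and $1/\eps$.
\end{theorem}

\begin{proof}
A set that is admissible for $\Omega$ is admissible for $\Omega'$, so we may assume that $\Omega'=\Omega$. Starting from $d^0=0$, choose $z^j$ and $d^{j+1}$ with
\begin{equation}\label{iteration}
\|z^j-\Pi_P(d^j)\|\le\eps/8,\qquad d^{j+1}\in\Pi(d^j-\tfrac12z^j,\Omega^k),
\end{equation}
and put $\Delta^j:=d^{j+1}-d^j$. Each block of $-\frac12z^j-\Delta^j$ is a proximal normal to $\Omega$. Hence $z^j+2\Delta^j\in\M(\Omega)^k$ by \eqref{M}, and $z^j$ is an $\eps$-multiplier as soon as $\|\Delta^j\|\le\eps/2$.

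Suppose that $\|\Delta^j\|>\eps/2$. Comparing $d^{j+1}$ with $d^j\in\Omega^k$ in \eqref{iteration} gives $\ip{z^j}{\Delta^j}\le-\|\Delta^j\|^2$. The function $\psi$ has the $1$-Lipschitz gradient $\Pi_P$, so
\[
\psi(d^{j+1})-\psi(d^j)\le\ip{z^j}{\Delta^j}+\tfrac\eps8\|\Delta^j\|+\tfrac12\|\Delta^j\|^2\le-\tfrac14\|\Delta^j\|^2<-\tfrac{\eps^2}{16}.
\]
Since $\psi(0)\le0$ and $\psi\ge-k/2$ on $\Omega^k$, there are at most $8k/\eps^2$ such steps.

(i) Apply the Frank--Wolfe method to $\frac12\|\cdot-d^j\|^2$ on $P$, whose diameter is at most $2\sqrt k$. After $t$ steps, each using one oracle call, the error in the value is at most $8k/(t+2)$ \cite[Theorem~1]{Jag13}. By strong convexity, the squared distance to $\Pi_P(d^j)$ is at most $16k/(t+2)$. So $O(k/\eps^2)$ calls produce $z^j$. Validity follows by letting $\eps\downarrow0$.

(ii) Calculate $\Pi_P(d^j)$ by convex quadratic programming, and round it to a fixed rational grid to obtain $z^j$. A projection onto $\Omega$ applies one of finitely many rational matrices. Hence the encoding length of $d^j$ grows at most linearly in $j$.
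\end{proof}

\section{Calculating Multipliers when a Limiting Normal is Missing}\label{s4}

In this section $\Omega\subset E$ is a closed cone and $\Sigma$ is a rule. We build admissible sets whose multipliers carry out a prescribed computation. All the relations we impose are convex, so every nonlinear effect has to come from the requirement $z_i\in\Sigma$.

\begin{definition}\label{def-gate}
Let $X$ be a closed convex set and let $r\ge0$.

(i) A \emph{gate} with inputs in $X$ is a closed convex set $\Gamma$ of triples $(x,y,z)\in X\times\R\times E^r$ with two properties. First, $(y,z)$ stays bounded when $x$ does. Second,
\begin{equation}\label{total}
\forall x\in X\ \ \forall d\in\Omega^r\ \ \exists(x,y,z)\in\Gamma:\quad\ip{z_i}{d_i}\ge0\ \text{ for }i=1,\dots,r.
\end{equation}
We call $y$ the \emph{output}, and we call it an \emph{outcome} for $x$ if $(x,y,z)\in\Gamma$ for some $z\in\Sigma^r$. A \emph{unit gate} has a unit cube as $X$ and has $y\in[0,1]$ in all its triples.

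(ii) The pair $(\Omega,\Sigma)$ \emph{has switches} if there is an integer $\Lambda\ge2$ with the following property. For all $t,\eta\in(0,1)$, there is a unit gate with one input whose outcomes satisfy
\begin{equation}\label{switch}
x\le t/\Lambda\ \Longrightarrow\ y<\eta,\qquad\qquad x\ge t\ \Longrightarrow\ y>1-\eta .
\end{equation}
\end{definition}

\begin{remark}\label{rem-gate}
(i) Affine functions are gates with $r=0$. Gates can be chained, each with its own $z$-blocks, by feeding each gate with affine functions of the original inputs and of earlier outputs. These values must lie in its input set for \emph{all} triples of the earlier gates, not only for outcomes. Eliminating the intermediate outputs gives a gate, because \eqref{total} can be satisfied one gate after another.

(ii) If there is $\bar z\in\Omega^+\setminus\Sigma$, then $[0,1]\times\{0\}\times\{\bar z\}$ is a unit gate without outcomes. In this case $(\Omega,\Sigma)$ trivially has switches.
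\end{remark}

The next theorem turns one missing normal into a switch, however small the hole in $\Sigma$ may be.

\begin{theorem}\label{thm-switch}
Assume that the following condition is fulfilled:

{\rm(T)} for every $d\in\Omega$ there is $z^0\in\Omega^+$ such that $\ip vd\ge0$ for all $v\in T(z^0,\Sigma)$.

\noindent If $\M(\Omega)\not\subset\Sigma$, then $(\Omega,\Sigma)$ has switches.
\end{theorem}

\begin{proof}
Since $\Sigma$ is a closed cone, \eqref{M} provides $\bar d\in\Omega$ and $\bar z\notin\Sigma$ with $\bar d\in\Pi(\bar d-\bar z,\Omega)$. This means that
\begin{equation}\label{prox}
\ip{\bar z}{d-\bar d}\ge-\tfrac12\|d-\bar d\|^2\qquad\forall d\in\Omega .
\end{equation}
If $\bar d=0$, then $\bar z\in\Omega^+$ and Remark~\ref{rem-gate}(ii) applies. Otherwise we rescale $(\bar d,\bar z)$ so that $\|\bar d\|=1$. Taking $d=\lambda\bar d$ with $\lambda$ near $1$ in \eqref{prox} gives $\ip{\bar z}{\bar d}=0$. For unit vectors $d\in\Omega$, inequality \eqref{prox} then becomes
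\begin{equation}\label{ball}
\ip{\bar z-\bar d+d}{d}\ge0 .
\end{equation}
Consider the ball $V:=\bar z-\bar d+\B$ and the linear function $\kappa(v):=-\frac12\ip v{\bar d}$. We have $0\le\kappa\le1$ on $V$, and $\bar z$ is the only zero of $\kappa$ in $V$. Let $z^0$ be given by (T) for $\bar d$, and put
\[
\Gamma_0:=\big\{\big((p,q),\ p\,\kappa(v),\ pv+qz^0\big)\ \big|\ p,q\ge0,\ v\in V\big\}.
\]
This is a closed convex cone. It satisfies \eqref{total} by \eqref{ball} and $z^0\in\Omega^+$. So $\Gamma_0$ is a gate with inputs in $\R^2_+$, and all its triples have $0\le y\le p$.

\emph{Claim 1. There is $\gamma\in(0,1)$ such that every outcome with $q\le\gamma p$ satisfies $y\ge\gamma p$.}
Otherwise there are $p_l>0$, $q_l\ge0$ and $v_l\in V$ with $q_l/p_l\to0$, $\kappa(v_l)\to0$ and $v_l+(q_l/p_l)z^0\in\Sigma$. Then $v_l\to\bar z$, which gives the contradiction $\bar z\in\Sigma$.

\emph{Claim 2. For each $\omega>0$ there is $\beta(\omega)\ge1$ such that every outcome with $q\ge\beta(\omega)p$ satisfies $y\le\omega p$.}
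Otherwise there are $p_l,q_l>0$ and $v_l\in V$ with $p_l/q_l\to0$, $\kappa(v_l)>\omega$ and $z^0+(p_l/q_l)v_l\in\Sigma$. A cluster point $v$ of $(v_l)$ lies in $T(z^0,\Sigma)$ and has $\ip v{\bar d}\le-2\omega$. This contradicts (T).

Put $\beta_0:=\beta(\gamma/2)$, and fix an integer $\Lambda\ge\beta_0/\gamma$. Given $t,\eta\in(0,1)$, choose an integer $L$, a number $\beta_1$ and an integer $m$, in this order, such that
\[
(1-\gamma)^L<\eta,\qquad\beta_1=\beta\big(\eta/(2L)\big),\qquad\beta_12^{-m}\le\gamma\eta .
\]
Let $y(p,q)$ denote the output of a new copy of $\Gamma_0$ at each occurrence. For $x\in[0,1]$ we form the chain
\begin{align*}
p_0&=1,& p_{l+1}&=\gamma^{-1}y(p_l,\beta_0x/t)&&(0\le l<m),\\
r_0&=1,& r_{l+1}&=r_l-y(r_l,\beta_1p_m)&&(0\le l<L),
\end{align*}
with final output $1-r_L$. In all triples we have $p_l\ge0$ and $1=r_0\ge\dots\ge r_L\ge0$. So the chain is a unit gate. We examine its outcomes.

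Case 1. $x\le t/\Lambda$. Then $\beta_0x/t\le\gamma$, and Claim~1 gives $p_l\ge1$ for all $l$ by induction. Hence $\beta_1p_m\ge\beta_1r_l$, and Claim~2 gives $r_l-r_{l+1}\le\eta/(2L)$. Therefore $1-r_L<\eta$.

Case 2. $x\ge t$. Then $\beta_0x/t\ge\beta_0$, and Claim~2 gives $p_l\le2^{-l}$ by induction. Thus $\beta_1p_m\le\gamma\eta$. If $r_L\ge\eta$, then Claim~1 applies at every step of the second line and yields $r_L\le(1-\gamma)^L<\eta$, a contradiction. Therefore $1-r_L>1-\eta$.
\end{proof}

For scalar complementarity constraints, switches can also be built without (T).

\begin{proposition}\label{pro-scalar}
Let $\Omega=\Omega_{\R_+}$. If a rule $\Sigma\subset\R^2$ contains none of the three sets $\M(\Omega)$, $\R_+\times\R$ and $\R\times\R_+$, then $(\Omega,\Sigma)$ has switches.
\end{proposition}

\begin{proof}
By Remark~\ref{rem-gate}(ii) we may assume that $\R^2_+\subset\Sigma$. Then $\Sigma$ omits $(-1,0)$ or $(0,-1)$. By symmetry, let it omit $u:=(-1,0)$. Since $\Sigma$ is closed and does not contain $\R_+\times\R$, it also omits some $w$ with $w_1>0>w_2$. After multiplying $w$ by a large number, we have $w_1\ge1$ and $w+\lambda u\notin\Sigma$ for all $\lambda\in[0,1]$. Choose $\gamma\in(0,1)$ with $u+\lambda w\notin\Sigma$ for all $\lambda\in[0,\gamma]$.

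For inputs $(p,\sigma)\in\R^2_+$, consider the triples with
\[
0\le y\le p,\qquad z=(p-\sigma)u+yw .
\]
The choice $y=0$ makes the second coordinate of $z$ zero. The choice $y=(p-\sigma)_+$ makes the first coordinate nonnegative. So \eqref{total} holds, and we have a gate. When $p\ge\sigma$, its outcomes satisfy $\gamma(p-\sigma)\le y\le p-\sigma$ by the choice of $w$ and $\gamma$.

Chain $m$ copies by $p_0=p$ and $p_{l+1}=p_l-y(p_l,\sigma)$, and take $p':=p-p_m$ as the output. All triples have $0\le p'\le p$. If $\sigma\le p\le1$, the outcomes have $0\le p_m-\sigma\le\delta:=(1-\gamma)^m$, and hence
\begin{equation}\label{subtract}
p-\sigma-\delta\le p'\le p-\sigma .
\end{equation}
Given $q\ge0$, apply this new gate $L$ times with $\sigma=q/L$, starting from $p=1$. Call the last output $\pi\in[0,1]$, and consider an outcome. If $p\ge\sigma$ at every application, then $1-q-L\delta\le\pi\le1-q$ by \eqref{subtract}. Otherwise, the first application with $p<\sigma$ shows that $1-q<L\delta$ and $\pi<q/L$. In both cases,
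\[
|\pi-(1-q)_+|\le\max\{L\delta,\ q/L\}.
\]
Taking first $L$ and then $m$ large, we obtain gates with outputs in $[0,1]$ whose outcomes approximate $(1-q)_+$ as closely as we wish on any bounded interval. Two of them in a chain approximate $\big(1-2(1-x/t)_+\big)_+$ on $[0,1]$. This function equals $0$ for $x\le t/2$ and $1$ for $x\ge t$. So \eqref{switch} holds with $\Lambda=2$.
\end{proof}

To pass from switches to lower bounds, we use three known results.

\smallskip
(F1) \cite[Theorem~2.1]{DFHM22} The following problem, \textsc{Pure-Circuit}, is PPAD-complete. We are given a finite set of nodes, each of which is an output of exactly one NOR or PURIFY operation. Cycles are allowed. We must assign values in $\{0,1,\bot\}$ to the nodes, where $0$ and $1$ are called \emph{pure}. NOR has two inputs and one output, which must be $1$ if both inputs are $0$, and $0$ if some input is $1$. PURIFY has one input and two outputs. At least one output must be pure, and both must equal the input if the input is pure.

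\smallskip
(F2) \cite{HPV89,Bab16} There are constants $L_0,\eps_0,c_0>0$ with the following property. Suppose that a randomized algorithm finds, with probability at least $2/3$, a point $x$ with $\|F(x)-x\|_\infty\le\eps_0$ for every $F:[0,1]^n\to[0,1]^n$ that is $L_0$-Lipschitz in $\|\cdot\|_\infty$. Then, for large $n$, it evaluates $F$ at least $2^{c_0n}$ times in the worst case.

\smallskip
(F3) \cite[Theorem~6.4.9]{GLS88} Let a polytope in $\R^N$ be defined by rational inequalities, each of encoding length at most $\ell$. Then a rational linear function can be maximized over it exactly, with a number of calls to a separation oracle that is polynomial in $N$, $\ell$ and the encoding length of the function.

\smallskip
The purification trees in the next proof are taken from \cite{DFHM22}, the averaging over copies from \cite{DGP09}, and the idea of using an error-correcting code from \cite{Rub16}.

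\begin{theorem}\label{thm-hard}
If $(\Omega,\Sigma)$ has switches, then $\Sigma$ is hard for $\Omega$.
\end{theorem}

\begin{proof}
Fix an integer $m\ge\max\{2,(L_0+1)/\eps_0\}$. Put $t_i:=\frac13\Lambda^{-i}$ for $0\le i\le m$, and $\eta:=t_m/16$. Take unit gates $S_1,\dots,S_m$ whose outcomes satisfy
\begin{equation}\label{Si}
x\le t_i\ \Longrightarrow\ y<\eta,\qquad\qquad x\ge t_{i-1}\ \Longrightarrow\ y>1-\eta .
\end{equation}
Since $\Sigma$ is a cone, we may rescale their $z$-blocks to lie in $\frac12\B$.

Violating \eqref{Si} is a closed condition, the sets $S_i$ are compact, and $\Sigma$ is closed. Hence there is $\delta\in(0,\frac12)$ such that \eqref{Si} holds for every triple that is within $\delta$ of $S_i$ and whose blocks are within $\delta$ of $\Sigma$. Replace each $S_i$ by a rational polytope that contains it, lies within $\delta$ of it, and has $(x,y)\in[0,1]^2$. Enlarging a gate preserves \eqref{total}. Fix a rational $\eps>0$ with $(3\sqrt s+1)\eps\le\delta$. All these objects depend only on $\Omega$ and $\Sigma$.

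A \emph{network} is a finite set of nodes with values in $[0,1]$, in which each node is the output of exactly one unit gate whose inputs are nodes. Cycles are allowed. We use only copies of the $S_i$ and rational polyhedral gates with $r=0$. Let $W$ be the polytope of all pairs $(x,z)$ of node values and $z$-blocks that satisfy all the gates. Let $P\subset\B^k$ be its projection onto the $z$-blocks. A \emph{solution} of the network is a point of $W$ whose blocks are all within $\delta$ of $\Sigma$. In a solution, every copy of $S_i$ obeys \eqref{Si}.

\emph{Claim 1. $P$ is admissible.}
Fix $d\in\Omega^k$. Given node values $x$, assign to each node the set of outputs that its gate allows for these inputs under the extra conditions $\ip{z_i}{d_i}\ge0$ on its blocks. This set is convex and, by \eqref{total}, nonempty. The resulting mapping of the unit cube into itself has a closed graph. A Kakutani fixed point gives $(x,z)\in W$ with $\ip zd\ge0$. Thus $P\ne\emptyset$ and $\varphi(d)\ge0$.

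\emph{Claim 2. An $\eps$-multiplier yields a solution by solving one linear feasibility problem.}
Round the $\eps$-multiplier $z$ to a vector $\tilde z$ whose coordinates are the nearest multiples of $\eps$. The system
\[
(x',z')\in W,\qquad\|z'-\tilde z\|_\infty\le2\eps
\]
is solvable, because $z$ is within $\eps$ of $P$. Every point satisfying it has $\dist(z_i',\Sigma)\le(3\sqrt s+1)\eps\le\delta$.

\emph{Claim 3. Property {\rm(b)} of Definition~\ref{def-hard} holds.}
Read a node value as $0$ if it is at most $\eta$, as $1$ if it is at least $1-\eta$, and as $\bot$ otherwise. Write $S_i(x)$ for the output of a copy of $S_i$. Since $\eta\le t_m$ and $(1-\eta)/2\ge t_0$, the node $1-S_1\big((x+x')/2\big)$ implements NOR in every solution. The node $S_i(x)$ reproduces a pure input, and it can be impure only if $t_i<x<t_{i-1}$. These intervals are disjoint, so the pair $S_1(x),S_2(x)$ implements PURIFY. Thus every \textsc{Pure-Circuit} instance becomes a network of proportional size, whose set $P$ has the form \eqref{lift}. Claims~1 and~2 and (F1) prove (b).

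It remains to prove (a). Let $F$ be as in (F2). For $v\in\{0,\dots,m\}^n$ and $1\le j\le n$, define the label
\[
\lambda_j(v):=\begin{cases}1&\text{if } v_j<m\text{ and }F_j(v/m)\ge v_j/m,\\ 0&\text{otherwise.}\end{cases}
\]
The label is $1$ if $v_j=0$, and it is $0$ if $v_j=m$. Moreover, $F_j(v/m)-v_j/m$ is nonnegative when the label is $1$, and nonpositive when it is $0$. For a bit array $b\in\{0,1\}^{n\times m}$, put $v(b)_j:=\sum_ib_{ji}$.

By the Gilbert--Varshamov bound, there is a linear code $C:\{0,1\}^{n\times m}\to\{0,1\}^\ell$ with $\ell=O(n)$ in which distinct arrays have codewords at Hamming distance at least $\ell/4$. It is computed by a circuit of $O(n^2)$ NOR operations. Define
\[
O_j:=\Big\{(u,y)\in[0,1]^\ell\times[0,1]\ \Big|\ |y-\lambda_j(v(b))|\le\tfrac8\ell\|u-C(b)\|_1\ \text{ for all }b\Big\}.
\]
The function $\|u-C(b)\|_1$ is affine on the cube, so $O_j$ is a polytope. The constraint for $b$ restricts $y$ only if $\|u-C(b)\|_1<\ell/8$. For a given $u$, at most one $b$ has this property. Consequently, $O_j$ is a unit gate with $r=0$, and a separation query for $O_j$ is answered with at most one evaluation of $F$.

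Let $J$ be the least power of two with $J\ge2n/t_m$. We build a network on nodes $x_1,\dots,x_n$ as follows.
\begin{enumerate}
\item Form the nodes $S_i(x_j)$ for $i\le m$ and $j\le n$.
\item Feed each $S_i(x_j)$ into a binary tree of PURIFY operations with leaves $b^1_{ji},\dots,b^J_{ji}$.
\item For each $l\le J$, apply the circuit for $C$ to $b^l$. Feed the result into $O_1,\dots,O_n$, and call their outputs $y^l_1,\dots,y^l_n$.
\item Close the cycle by the affine gates $x_j=\frac1J\sum_ly^l_j$.
\end{enumerate}
This network has $k=O(n^3)$ blocks.

\emph{Claim 4. Every solution of this network yields a point $x$ with $\|F(x)-x\|_\infty\le\eps_0$.}
For each $j$, at most one of the nodes $S_i(x_j)$ is impure. A tree with a pure root copies it to all leaves. A tree with an impure root has at most one impure node on each level. Call $l$ \emph{good} if all entries of $b^l$ are pure. Then at most $n<J$ indices are not good. For good $l$, identify $b^l$ with its reading and put $v^l:=v(b^l)$. Any two of these points differ by at most $1$ in each coordinate. The input of $O_j$ in a good copy is within $\eta\ell$ of $C(b^l)$ in $\|\cdot\|_1$, so
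\[
|y^l_j-\lambda_j(v^l)|\le8\eta .
\]
Suppose that $\lambda_j(v^l)=0$ for all good $l$. Then $x_j\le8\eta+n/J\le t_m$, so all $S_i(x_j)$ read $0$. This gives $v^l_j=0$ and $\lambda_j(v^l)=1$, a contradiction. Suppose next that $\lambda_j(v^l)=1$ for all good $l$. Then $x_j\ge1-t_m\ge t_0$, which gives $v^l_j=m$ and $\lambda_j(v^l)=0$, again a contradiction.

So, for each $j$, the $(L_0+1)$-Lipschitz function $x\mapsto F_j(x)-x_j$ is nonnegative at one good point $v^l/m$ and nonpositive at another. Hence every good point satisfies $\|F(v^l/m)-v^l/m\|_\infty\le(L_0+1)/m\le\eps_0$.

\emph{Claim 5. An oracle for $P$ can be simulated with polynomially many evaluations of $F$ per call.}
The dimension of $W$ and the encoding length of each of its inequalities are polynomial in $n$. A separation query for $W$ takes at most $nJ$ evaluations of $F$. So (F3) proves the claim for rational $d$ of polynomial encoding length.

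Now let $d$ be any real vector. The vertices of $P$ lie in the finite set $Z$ of all rational vectors whose encoding length is below a polynomial bound independent of $F$. For $z,z'\in Z$, require $\ip{d'}{z-z'}\ge1$ if $\ip d{z-z'}>0$, and $\ip{d'}{z-z'}=0$ if $\ip d{z-z'}=0$. A multiple of $d$ solves this linear system, and each row has polynomial encoding length. Hence the system has a rational solution $d'$ of polynomial encoding length, which is found without evaluating $F$. The vectors $d$ and $d'$ have the same maximizers over $P$. This proves the claim.

The feasibility problem in Claim~2 is solved by (F3) in the same way. Therefore, an algorithm that finds $\eps$-multipliers with $T$ oracle calls solves the problem in (F2) with $(T+1)n^{O(1)}$ evaluations of $F$. It follows that $T+1\ge2^{c_0n}n^{-O(1)}$. For any large $k$, we take $n$ proportional to $k^{1/3}$ and pad the network with zero blocks. This proves (a).
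\end{proof}

\section{Applications to Optimality Conditions}\label{s5}

We can now prove the main result. It applies to every closed convex cone, including the nonnegative orthant, the second-order cone and the positive semidefinite cone.

\begin{theorem}[characterization of the limiting normal cone]\label{main}
Let $K\subset\R^n$ be a closed convex cone, and let $\Sigma\subset\Q$ be a rule. Then the following assertions hold.

{\rm(i)} If $\M(\Omega_K)\subset\Sigma$, then $\Sigma$ is tractable for $\Omega_K$, with $O(k^2\eps^{-4})$ oracle calls.

{\rm(ii)} If $\M(\Omega_K)\not\subset\Sigma$, then $\Sigma$ is hard for $\Omega_K$.

\noindent Consequently, $-N(0,\Omega_K)$ is the smallest tractable rule contained in $\Q$. Unless $K$ is a subspace, it strictly contains a valid rule.
\end{theorem}

\begin{proof}
Assertion (i) is a case of Theorem~\ref{thm-alg}. For (ii) it suffices, by Theorems~\ref{thm-switch} and~\ref{thm-hard}, to verify (T). Given $d=(a,b)\in\Omega_K$, put
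\[
z^0:=(b,a)\in K^+\times K\subset\Omega_K^+.
\]
Let $(\mu,\nu)\in T(z^0,\Sigma)$. Choose $t_l\downarrow0$ and $(\mu_l,\nu_l)\to(\mu,\nu)$ with $z^0+t_l(\mu_l,\nu_l)\in\Sigma$. Since $\Sigma\subset\Q$ and $\ip ab=0$, we have
\[
0\le t_l^{-1}\ip{b+t_l\mu_l}{a+t_l\nu_l}=\ip{\mu_l}a+\ip{\nu_l}b+t_l\ip{\mu_l}{\nu_l}.
\]
Passing to the limit gives $\ip{(\mu,\nu)}d\ge0$, which is (T). The last two statements follow from Remark~\ref{rem-Q} and Theorem~\ref{thm-valid}.
\end{proof}

For scalar constraints the assumption $\Sigma\subset\Q$ can be removed. The only other tractable rules then come from restricting the constraint to a convex set.

\begin{theorem}\label{thm-scalar}
Let $\Omega=\Omega_{\R_+}$, and let $\Sigma\subset\R^2$ be any rule. If
\[
-N(0,\Omega\cap\C)\subset\Sigma\quad\text{for some closed convex cone }\C\subset\R^2,
\]
then $\Sigma$ is tractable for $\Omega$. Otherwise it is hard for $\Omega$.
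\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{thm-alg} with $\Omega'=\Omega\cap\C$. The choices $\C=\R^2$, $\R\times\{0\}$ and $\{0\}\times\R$ give the cones $\M(\Omega)$, $\R_+\times\R$ and $\R\times\R_+$. If $\Sigma$ contains none of them, then it is hard by Proposition~\ref{pro-scalar} and Theorem~\ref{thm-hard}.
\end{proof}

\begin{remark}
(i) Condition (T) is not limited to the sets $\Omega_K$. For the vertical complementarity set $\Omega=\{d\in\R^s_+\mid\min_id_i=0\}$ with $s\ge2$, the cone $\M(\Omega)$ is the union of $\R^s_+$ and the coordinate axes. Every rule $\Sigma\subset\M(\Omega)$ satisfies (T): take $z^0=e_i$ for an index with $d_i=0$. So every rule strictly contained in $\M(\Omega)$ is hard.

(ii) Two questions are not settled here. We do not classify the rules outside $\Q$ when $n\ge2$. We also do not know whether the dependence on $1/\eps$ in Theorem~\ref{thm-alg} can be made polylogarithmic.
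\end{remark}

We finally show how the model \eqref{model} arises from \eqref{mpec}. Let $G(x)=h(x)+N(g(x),\Theta)$, where $\Theta\subset\R^n$ is closed and convex and $f,g,h$ are continuously differentiable. Put $\Phi:=(g,h)$ and $\Xi:=\{(a,b)\mid0\in b+N(a,\Theta)\}$.

\begin{theorem}\label{thm-mpec}
Let $\bar x$ be a local minimizer of \eqref{mpec}. Assume that the following conditions are fulfilled:

{\rm($q_1$)} $\dist(x,\C\cap\Phi^{-1}(\Xi))\le\kappa\dist(\Phi(x),\Xi)$ for some $\kappa>0$ and all $x\in\C$ near $\bar x$.

{\rm($q_2$)} $T(\Phi(\bar x),\Xi)=\{(a,b)\mid(a,b+Ha)\in\Omega_K\}$ for a closed convex cone $K$ and a symmetric matrix $H$.

\noindent Then every rule $\Sigma$ that is valid for $\Omega_K$, in particular $\Sigma_K$, contains a pair $(\mu,\nu)$ with
\begin{equation}\label{opt}
0\in\nabla f(\bar x)-\nabla g(\bar x)^{\top}(\mu+H\nu)-\nabla h(\bar x)^{\top}\nu+N(\bar x,\C).
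\end{equation}
\end{theorem}

\begin{proof}
By ($q_1$) and the local Lipschitz continuity of $f$, there is $R>0$ such that $f(x)+R\dist(\Phi(x),\Xi)\ge f(\bar x)$ for all $x\in\C$ near $\bar x$. Let $u\in U:=\cone(\C-\bar x)$ and $e\in T(\Phi(\bar x),\Xi)$. Take $x=\bar x+t_lu$ along a sequence $t_l\downarrow0$ that realizes $e$. Dividing by $t_l$ and passing to the limit, we get
\[
\ip{\nabla f(\bar x)}u+R\|\nabla\Phi(\bar x)u-e\|\ge0 .
\]
Put $Au:=(\nabla g(\bar x)u,\ \nabla h(\bar x)u+H\nabla g(\bar x)u)$. By ($q_2$), after enlarging $R$, the function
\[
\varphi(d):=\inf_{u\in U}\big\{R^{-1}\ip{\nabla f(\bar x)}u+\|Au-d\|\big\}
\]
is nonnegative on $\Omega_K$. It has $\varphi(0)=0$, and it is sublinear and $1$-Lipschitz. So it is the support function of an admissible set $P\subset\B$. Take $z\in P\cap\Sigma$. Then $\ip z{Au}\le\varphi(Au)\le R^{-1}\ip{\nabla f(\bar x)}u$ for all $u\in U$. This is \eqref{opt} with $(\mu,\nu)=Rz$.
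\end{proof}

\begin{remark}
Condition ($q_2$) holds with $H=0$ if $\Theta$ is polyhedral, or if $\Theta$ is a cone and $\Phi(\bar x)=0$. It also holds for $C^2$-cone reducible sets, with $K$ the critical cone; see \cite{BCS98}. For $(\mu,\nu)\in\M(\Omega_K)$ we have $-(\mu+H\nu,\nu)\in N(\Phi(\bar x),\Xi)$ by \cite[Proposition~6.27]{RW98}. So \eqref{opt} with $\Sigma_K$ implies M-stationarity and adds the sign condition $\mu\in K^+$. Theorem~\ref{main} shows that this extra information cannot be obtained efficiently in general.
\end{remark}

We close with two examples. The first shows that the multiplier cannot be prescribed in advance.

\begin{example}\label{ex-zero}
Let $\C=\R$, $f(x)=x$ and $G(x)=\{x\}$. The only feasible point of \eqref{mpec} is $\bar x=0$. With both reference sets equal to $\R$, the qualification conditions in Section~5 of the preprint \cite{TQY23} are satisfied. However, $\partial f(0)=\{1\}$ and $D^*G(0,0)(y^*)=\{y^*\}$. So \eqref{implicit} holds only for $y^*=-1$, and the condition with $y^*=0$ stated there fails.
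\end{example}

The second shows that the assumption $\Sigma\subset\Q$ in Theorem~\ref{main}, and hence (T) in Theorem~\ref{thm-switch}, is essential.

\begin{example}
Let $K$ be a closed convex cone that is not a subspace, and let
\[
\Sigma:=K^+\times\R^n=-N(0,\Omega_K\cap\C_0).
\]
This rule is tractable by Theorem~\ref{thm-alg}, although it omits the M-multiplier $(-b,0)$ found in the proof of Theorem~\ref{thm-valid}(ii). The rule $\Sigma\cap\M(\Omega_K)$ contains $\Sigma_K$, so it is valid, and it is hard by Theorem~\ref{main}. Thus one can efficiently approximate an M-multiplier, and one can efficiently approximate a multiplier with $\mu\in K^+$. A multiplier with both properties always exists, but approximating it takes $2^{ck^{1/3}}$ oracle calls in the worst case.
\end{example}

\begin{thebibliography}{99}

\bibitem{ABS13} H. Attouch, J. Bolte, B.F. Svaiter: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. 137, 91--129 (2013)

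\bibitem{Bab16} Y. Babichenko: Query complexity of approximate Nash equilibria. J. ACM 63, Article 36 (2016)

\bibitem{BG17} M. Benko, H. Gfrerer: On estimating the regular normal cone to constraint systems and stationarity conditions. Optimization 66, 61--92 (2017)

\bibitem{BCS98} J.F. Bonnans, R. Cominetti, A. Shapiro: Sensitivity analysis of optimization problems under second order regular constraints. Math. Oper. Res. 23, 806--831 (1998)

\bibitem{DGP09} C. Daskalakis, P.W. Goldberg, C.H. Papadimitriou: The complexity of computing a Nash equilibrium. SIAM J. Comput. 39, 195--259 (2009)

\bibitem{DFHM22} A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos: Pure-Circuit: strong inapproximability for PPAD. In: Proc. FOCS 2022. arXiv:2209.15149

\bibitem{DSY14} C. Ding, D. Sun, J.J. Ye: First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. Math. Program. 147, 539--579 (2014)

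\bibitem{FGHS23} J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani: The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. J. ACM 70, Article 7 (2023)

\bibitem{G14} H. Gfrerer: Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. SIAM J. Optim. 24, 898--931 (2014)

\bibitem{G19} H. Gfrerer: Linearized M-stationarity conditions for general optimization problems. Set-Valued Var. Anal. 27, 819--840 (2019)

\bibitem{GM11} I. Ginchev, B.S. Mordukhovich: On directionally dependent subdifferentials. C. R. Acad. Bulgare Sci. 64, 497--508 (2011)

\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz, A. Schrijver: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

\bibitem{Har21} F. Harder: New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623 (2021)

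\bibitem{HPV89} M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis: Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5, 379--416 (1989)

\bibitem{Jag13} M. Jaggi: Revisiting Frank--Wolfe: projection-free sparse convex optimization. In: Proc. ICML 2013, 427--435

\bibitem{MLYY21} K.W. Meng, M.H. Li, W.F. Yao, X.Q. Yang: Lipschitz-like property relative to a set and the generalized Mordukhovich criterion. Math. Program. 189, 455--489 (2021)

\bibitem{Mor06} B.S. Mordukhovich: Variational Analysis and Generalized Differentiation I, II. Springer, Berlin (2006)

\bibitem{MWY22} B.S. Mordukhovich, P. Wu, X. Yang: Relative well-posedness of constrained systems accompanied by variational calculus. arXiv:2212.02727 (2022)

\bibitem{Out99} J.V. Outrata: Optimality conditions for a class of mathematical programs with equilibrium constraints. Math. Oper. Res. 24, 627--644 (1999)

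\bibitem{PR98} R.A. Poliquin, R.T. Rockafellar: Tilt stability of a local minimum. SIAM J. Optim. 8, 287--299 (1998)

\bibitem{RW98} R.T. Rockafellar, R.J.-B. Wets: Variational Analysis. Springer, Berlin (1998)

\bibitem{Rub16} A. Rubinstein: Settling the complexity of computing approximate two-player Nash equilibria. In: Proc. FOCS 2016, 258--265

\bibitem{SS00} H. Scheel, S. Scholtes: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. 25, 1--22 (2000)

\bibitem{TQY23} V.D. Thinh, X. Qin, J.-C. Yao: Formulas for calculating of generalized differentials with respect to a set and their applications. arXiv:2311.08741 (2023)

\bibitem{WTP26} J. Wang, A. Themelis, P. Patrinos: A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints. arXiv:2610.18048 (2026)

\end{thebibliography}
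\end{document}
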